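\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{bm}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\m}{\mathbf{m}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\NN}{\mathbb{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Learning Curve of an Individual \\ Noncomputable Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds in universal coding and nonparametric statistics usually
concern the worst member of a class, or most of its members. We prove
lower bounds that hold at each single distribution, together with
matching upper bounds. For a distribution $P$, computable or not, let
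$R(s)$ be the minimum of $K(Q)+s\,h^2(P,Q)$ over finitely described
$Q$, where $K$ is Kolmogorov complexity and $h$ is Hellinger distance.

Let $P$ lie within constant factors of a computable distribution. Then
the algorithmic information about $P$ in $n$ independent observations
is $R(n)$. The least squared error of an estimator that is computable
with $O(\log n)$ bits of advice is the slope $R'(n)$, and two-part MDL
attains it. Both statements hold almost surely for all large $n$, up to
constant factors and logarithmic terms. A moment condition suffices at
the price of a further logarithmic factor. It follows that every
estimator is matched by an MDL estimator at all such $P$ at once. It
also follows that the information can grow at any computable concave
rate between $\log n$ and $n$, which confirms a conjecture of
D\k{e}bowski for these rates.

The converse for codes rests on a theorem about arbitrary computable
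models. The Bayesian code with the prior $2^{-K}$ stays within the
superuniversal margin of Kolmogorov complexity at every parameter,
including the noncomputable and the nonrandom ones.
\end{abstract}

\section{How hard is one distribution to learn?}
\label{secIntro}

A statistician faces one distribution, whereas the lower bounds of the
theory speak of classes. Without a restriction on procedures this cannot
be helped, since the estimator that ignores the data and reports $P$ is
perfect at $P$. A natural restriction is computability. Once it is
imposed, one may ask how hard a single noncomputable $P$ is to compress
and to estimate. We answer this question for independent observations.

Our starting point is D\k{e}bowski's proposal \cite{Debowski09} to
judge a code by its excess over the prefix Kolmogorov complexity
$K(x^n)$ of the data.\footnote{Logarithms are binary unless written
  $\ln$. The first $n$ observations are $x^n=x_1\ldots x_n$. Boldface
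  $\bm{P}$ is a measure on infinite sequences. Italic $P$ is the law of
  one observation and also stands for its iid extension,
  $P(x^n)=\prod_i P(x_i)$. A statement holds \emph{ultimately} if, with
  probability one, it holds for all sufficiently large $n$. Constants
  in $O(\cdot)$ and $\asymp$ may depend on the source, the model and
  the reference computer, but not on $n$ or on the data.}
The gap between this baseline and Shannon's is the \emph{luckiness}
\begin{align}
  \ell_n:=K(x^n)+\log \bm{P}(x^n).
\end{align}
Every computable code spends at least $\ell_n-O(1)$ bits beyond
$-\log\bm{P}(x^n)$. It is shown in \cite[Section II]{Debowski09} that
the algorithmic information $I(\bm{P}:x^n):=K(x^n)-K(x^n|\bm{P})$
ultimately satisfies
\begin{align}
  \label{LuckInfo}
  I(\bm{P}:x^n)=\ell_n+O(\log n).
\end{align}

Two gaps remain in that paper. The first is the size of $\ell_n$.
D\k{e}bowski conjectured that any sublinear growth can occur for iid
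sources, depending on where algorithmic randomness sits in the
description of $P$. The second is that Bayesian codes are shown to
approach $K(x^n)$ only for prior-almost all parameters. The exception is
real. For exponential families and some other models, computable
Bayesian compression is optimal exactly at the parameters that are
Martin-L\"of random for the prior \cite{VovkVyugin93,Debowski09b}.

The classical theory has exceptional sets too. Metric entropy governs
minimax rates \cite{LeCam73,Birge83,YangBarron99}, and the prior mass
of Hellinger balls governs the average redundancy
\cite{HausslerOpper97}. Lower bounds extend to most parameters
\cite{Rissanen84,MerhavFeder95,BarronHengartner98}, but they do not say
which ones. In nonparametric classes the minimax rate can even be beaten
at every point \cite{BrownLowZhao97}. For a single $P$, Barron and
Cover's index of resolvability \cite{BarronCover91} gives an upper bound
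only. Vovk \cite{Vovk09} obtained a pointwise converse in regular
one-parameter models, where a computable estimator can be superefficient
only at computable parameters. We know of no such converse, with a
matching upper bound, in infinite dimension.

We treat two settings together. In the \emph{discrete} setting, $P$ is
a probability mass function on $\NN$, and $\QQ$ is the set of rational
probability mass functions with finite support. In the
\emph{continuous} setting, $P$ is a density on $[0,1)^d$, and $\QQ$ is
the set of rational-valued densities that are constant on the cells of
some dyadic grid. There the data are given to the computer as an oracle
of binary digits. Integrals mean sums in the discrete setting. The
Hellinger distance, defined by
\begin{align*}
  h^2(P,Q):=1-\int\sqrt{PQ}=\tfrac12\bigl\|\sqrt P-\sqrt Q\bigr\|_2^2,
\end{align*}
is a metric bounded by $1$ in which $\QQ$ is dense.

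\begin{definition}[cost and slope]
  The approximation cost of $P$ at resolution $s\ge 0$ is
  \begin{align}
    \label{Cost}
    R(s):=\min_{Q\in\QQ}\bigl[K(Q)+s\,h^2(P,Q)\bigr].
  \end{align}
  Let $Q_s$ be a minimizer closest to $P$. The slope is
  $r(s):=h^2(P,Q_s)$.
\end{definition}

We have $R(s)\le s+O(1)$, so on a bounded interval only finitely many
$Q$ compete in (\ref{Cost}). Hence $R$ is nondecreasing, concave and
piecewise linear, and $r$ is its right derivative.

Some of our results need a tail condition. Indeed, if the atoms of $P$
are very complex integers, then $\ell_n$ can grow much faster than $n$.

\begin{definition}[regular and bounded sources]
  \label{defiRegular}
  We call $P$ regular if there are an integer $B\ge 1$ and
  $\mu_n\in\QQ$ with $K(\mu_n)=O(\log n)$ such that
  \begin{align*}
    P\{x: P(x)>n^B\mu_n(x)\}=O(n^{-3}).
  \end{align*}
  We call $P$ bounded if $B$ and $\mu_n$ can be chosen so that
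  \begin{align*}
    P\ge \mu_n/B,\qquad P\{x: P(x)>B\mu_n(x)\}=O(n^{-3}).
  \end{align*}
  Put $L_n:=1$ for bounded $P$ and $L_n:=\log n$ for other regular $P$.
\end{definition}

A distribution on $\NN$ with a finite moment of some positive order is
regular, with $\mu_n$ uniform on $\{1,\ldots,n^B\}$. So is a density
with $\int P^{1+a}<\infty$ for some $a>0$, with $\mu_n=1$. A density
lying between two positive constants is bounded. So is a distribution on
$\NN$ within constant factors of a computable one, which we truncate and
round to get $\mu_n$. No smoothness or parametric form is assumed.

Our main result is that for \emph{every} bounded $P$, ultimately,
\begin{align}
  \label{MainOne}
  I(P:x^n)&\approx R(n),
  \\
  \label{MainTwo}
  \min\bigl\{h^2(P,Q):K(Q|x^n)=O(\log n)\bigr\}&\approx r(n).
\end{align}
Formula (\ref{MainOne}) concerns the discrete setting. It hides a
constant factor in the argument of $R$ and an additive $O(\log n)$.
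Formula (\ref{MainTwo}) holds in both settings. It hides constant
factors in the argument and the value of $r$, and an additive
$O(n^{-1}\log n)$. The minimum covers all computable estimators, even if
someone who knows $P$ tunes them among polynomially many settings.
It is attained, within this precision, by two-part MDL.

Section \ref{secBayes} removes the exceptional parameters from the
optimality of Bayesian codes, for arbitrary computable models. Section
\ref{secInfo} proves (\ref{MainOne}) and treats the conjecture on
growth. Section \ref{secSlope} proves (\ref{MainTwo}). Section
\ref{secConclusion} states what remains open.

Several ingredients have precedents. The prior $2^{-K}$ on computable
parameters is advocated in \cite{Hutter07}. Ryabko \cite{Ryabko18} used
a greedy covering to match any given predictor by some discrete prior,
within $O(\log n)$ in expectation at every member of a class. Our
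covering runs online, which makes one explicit prior work against $K$
itself. Online coverings with logarithmic precision appear in
Vereshchagin and Vit\'anyi's theory of individual strings
\cite{VereshchaginVitanyi04,VereshchaginVitanyi10}. The lower bound in
(\ref{MainOne}) goes through a pointwise form of an inequality that
Haussler and Opper \cite{HausslerOpper97} proved on average over the
prior. The upper bound in (\ref{MainOne}) is the resolvability argument
of \cite{BarronCover91}, and the one in (\ref{MainTwo}) starts from
Zhang's localized version of it \cite{Zhang06}. The new points are the
converses at every $P$ and the identification of the error with the
slope.

\section{The universal prior is optimal at every parameter}
\label{secBayes}

We use the following standard facts, see \cite{LiVitanyi,SUV17} for the
first three.
\begin{enumerate}
\item Put $\m(u):=2^{-K(u)}$ and $\m(u|v):=2^{-K(u|v)}$. Each sums over
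  $u$ to at most $1$. For a set $G$ we write
  $\m(G):=\sum_{u\in G}\m(u)$.
\item A function is enumerable if it can be computably approximated from
  below. If $w(u|v)\ge 0$ is enumerable and $\sum_u w(u|v)\le 1$ for
  each finite object $v$, the coding theorem gives
  \begin{align}
    \label{Coding}
    \textstyle\sum_v \m(v)\,w(u|v)=O(\m(u)).
  \end{align}
\item Up to additive constants, $K(u,v)\le K(u)+K(v)$,
  $K(u,K(u))=K(u)$, $K(j)\le 2\log(|j|+2)$ for integers $j$, and
  \begin{align}
    \label{Submod}
    K(u,v,w)+K(v)\le K(u,v)+K(v,w).
  \end{align}
\item For random variables $Y_n\ge 0$, the Markov inequality and the
  Borel-Cantelli lemma give
  \begin{align}
    \label{Markov}
    Y_n\le n^2\,\E Y_n \quad\text{ultimately.}
  \end{align}
\end{enumerate}

The results of this section all come from one lemma.

\begin{lemma}[covering]
  \label{theoCover}
  Let $p_i(u)\in[0,1]$ be a computable function of an index $i$ and a
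  finite object $u$. Put $\bar p(u):=\sum_i\m(i)p_i(u)$. There is a
  constant $A$ such that the sets
  \begin{align*}
    D_k:=\bigl\{u:\bar p(u)<2^{k-K(k)-A}\,\m(u)\bigr\},
    \quad k\in\mathbb{Z},
  \end{align*}
  satisfy $\sum_{u\in D_k}p(u)\le 2^k$ whenever $p$ is the pointwise
  limit of a sequence of the functions $p_i$.
\end{lemma}

\emph{Remark:} Since $k-K(k)\to\infty$ as $k\to\infty$, the sum of $p$
over $\{u:\bar p(u)<b\,\m(u)\}$ is finite for every $b$.

\begin{IEEEproof}
  Fix $k$. Let $\m_s(u)\ge 0$ be computable rationals increasing to
  $\m(u)$. We build weights $\pi(i)$, initially zero, and write
  $p_\pi:=\sum_i\pi(i)p_i$. List the pairs $(i,F)$, with $F$ a nonempty
  finite set of objects, so that each pair occurs infinitely often. At
  stage $s$ take the $s$-th pair and try to certify, by computing to
  precision $2^{-s}$, that
  \begin{align}
    \label{Test}
    \sum_{u\in F}p_i(u)>2^k,
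    \qquad p_\pi(u)<\m_s(u)\ \text{ for all } u\in F.
  \end{align}
  On success, increase $\pi(i)$ by $\epsilon:=\min_{u\in F}\m_s(u)$ and
  charge the amount $\epsilon p_i(u)$ to each $u\in F$.

  The accumulated charge on $u$ never exceeds the current value of
  $p_\pi(u)$. Right after a stage that charges $u$, this value is below
  $\m_s(u)+\epsilon\le 2\m(u)$. So all charges together amount to at
  most $2$. An increase by $\epsilon$ creates charges above
  $2^k\epsilon$. Hence the limit weights $\pi_k$ satisfy
  $\sum_i\pi_k(i)\le 2^{1-k}$. They are enumerable uniformly in $k$.
  Applying (\ref{Coding}) to $w(i|k)=2^{k-1}\pi_k(i)$, we find $A$ such
  that
  \begin{align*}
    \bar p\ge 2^{k-K(k)-A}\,p_{\pi_k}\quad\text{for all }k.
  \end{align*}

  Now let $F\subset D_k$ be finite. Then $p_{\pi_k}<\m$ on $F$. If
  $\sum_{u\in F}p_i(u)>2^k$ for some $i$, the pair $(i,F)$ passes test
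  (\ref{Test}) at all of its late stages. Each time $\pi(i)$ grows by at
  least $\frac12\min_F\m$, which contradicts the bound on $\pi_k$. Thus
  $\sum_{u\in F}p_i(u)\le 2^k$ for all $i$. The inequality passes to the
  limit $p$, and $F$ was arbitrary.
\end{IEEEproof}

\begin{definition}[computable model]
  A computable model is a sequence of probability measures $\bm{P}_i$
  on infinite sequences over a countable alphabet such that
  $(i,x)\mapsto\bm{P}_i(x)$ is computable. A probability measure
  $\bm{P}$ is in its closure if, along some sequence of indices,
  $\bm{P}_i(x)\to\bm{P}(x)$ for all strings $x$. The universal mixture
  of the model is $\bm{\xi}(x):=\sum_i\m(i)\bm{P}_i(x)$.
\end{definition}

For instance, the Bernoulli, Poisson or Markov sources with rational
parameters form computable models. Their closures contain the sources
with arbitrary real parameters.

\begin{theorem}
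  \label{theoBayes}
  For every $\bm{P}$ in the closure of a computable model,
  \begin{align}
    \label{BayesLimit}
    K(x^n)+\log\bm{\xi}(x^n)\to\infty\quad\bm{P}\text{-almost surely.}
  \end{align}
  There is a constant $A$, independent of $\bm{P}$, such that for each
  $k\in\NN$, with $\bm{P}$-probability at least $1-2^{-k}$,
  \begin{align}
    \label{BayesTail}
    K(x^n)+\log\bm{\xi}(x^n)\ge -k-K(k)-A\quad\text{for all }n.
  \end{align}
  Conversely, all strings satisfy
  \begin{align}
    \label{BayesEasy}
    K(x^n)+\log\bm{\xi}(x^n)\le K(n)+A.
  \end{align}
\end{theorem}
\begin{IEEEproof}
  Apply Lemma \ref{theoCover} to $p_i(x)=\bm{P}_i(x)$. The sum of
  $\bm{P}(x)$ over $D_k$ is the expected number of $n$ with
  $x^n\in D_k$. Large positive $k$ give (\ref{BayesLimit}) and negative
  $k$ give (\ref{BayesTail}). Inequality (\ref{BayesEasy}) is
  (\ref{Coding}) for $v=(i,n)$ and
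  $w(x|v)=\bm{P}_i(x)\mathbf{1}_{\{|x|=n\}}$.
\end{IEEEproof}

Let $c$ be a prefix code for the integers. By (\ref{BayesLimit}), the
Bayesian code length $|c(n)|+\lceil-\log\bm{\xi}(x^n)\rceil$ is
ultimately below $K(x^n)+|c(n)|+1$. This is the superuniversal margin of
\cite[Section III]{Debowski09}, now at every parameter. The price is
that the prior is enumerable rather than computable. For point masses,
(\ref{BayesLimit}) recovers the theorem of Lempp, Miller, Ng and
Turetsky, reported in \cite{LattimoreHutterGavane11}, that along every
sequence $\m(x^n)$ is negligible compared with the continuous a priori
probability.

Next we show that luckiness is given by the prior mass of the hypotheses
that fit the data about as well as the truth does.

\begin{theorem}
  \label{theoFit}
  Let $\bm{P}$ be in the closure of a computable model and put
  $S_n:=\m\{i:\bm{P}_i(x^n)\ge\bm{P}(x^n)/4\}$. Ultimately,
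  \begin{align*}
    -2\log(|\ell_n|+3)-O(1)\le \ell_n+\log S_n\le K(n)+O(1).
  \end{align*}
\end{theorem}
\begin{IEEEproof}
  The right inequality follows from (\ref{BayesEasy}), because
  $\bm{\xi}(x^n)\ge S_n\bm{P}(x^n)/4$.

  For the left one, let $\tau$ be the trapezoidal function that equals
  $1$ on $[1,2]$ and vanishes outside $(\frac12,4)$. Apply Lemma
  \ref{theoCover} to
  \begin{align*}
    p_i(x,j):=\bm{P}_i(x)\,\tau\bigl(2^j\bm{P}_i(x)\bigr).
  \end{align*}
  At $j=\lceil-\log\bm{P}(x)\rceil$ the limit function equals
  $\bm{P}(x)$. For this $j$, a nonzero $p_i(x,j)$ requires
  $\bm{P}(x)/4<\bm{P}_i(x)<4\bm{P}(x)$. So by the remark after the
  lemma, ultimately
  \begin{align*}
    \m(x^n,j)\le\bar p(x^n,j)\le 4S_n\bm{P}(x^n).
  \end{align*}
  A shortest program for $x^n$ also reveals $K(x^n)$, and
  $|K(x^n)-j|\le|\ell_n|+1$. Hence
  $K(x^n,j)\le K(x^n)+2\log(|\ell_n|+3)+O(1)$, and the claim follows.
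\end{IEEEproof}

The same device shows that the posterior never loses sight of the truth
when some algorithm can locate it, whatever the loss function.

\begin{corollary}
  Let $\rho\le 1$ be a computable pseudometric on the indices. Suppose
  that $\bm{P}_i\to\bm{P}$ along a $\rho$-Cauchy sequence, and extend
  $\rho$ to $\bm{P}$ by continuity. Let $T$ be a computable map from
  strings to indices. Ultimately, the posterior
  $\m(i)\bm{P}_i(x^n)/\bm{\xi}(x^n)$ gives mass at least $n^{-4}$ to
  \begin{align*}
    \bigl\{i:\rho(i,\bm{P})\le 2\rho(T(x^n),\bm{P})+2/n\bigr\}.
  \end{align*}
\end{corollary}
\begin{IEEEproof}
  Apply Lemma \ref{theoCover} to
  \begin{align*}
    p_i(x,j):=\bm{P}_i(x)
    \min\bigl\{1,\bigl(j+1-|x|\,\rho(i,T(x))\bigr)_+\bigr\}.
  \end{align*}
  At $j=\lceil n\rho(T(x^n),\bm{P})\rceil\le n$ the limit function
  equals $\bm{P}(x^n)$, and only indices from the displayed set
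  contribute to $\bar p(x^n,j)$. Thus
  $\bar p(x^n,j)/\m(x^n,j)\to\infty$ almost surely. By
  (\ref{BayesEasy}) we have $\bm{\xi}(x^n)=O(n^4\m(x^n,j))$.
\end{IEEEproof}

\section{Luckiness is the cost of approximation}
\label{secInfo}

From now on the observations are iid with law $P$. We need two lemmas,
valid in both settings. The first compares the minimum (\ref{Cost}) with
the sum
\begin{align*}
  Z(t):=\sum_{Q\in\QQ}\m(Q)\,2^{-t h^2(P,Q)}.
\end{align*}
Its proof adapts the principle that many descriptions of an object yield
a simpler one \cite{VereshchaginVitanyi04}.

\begin{lemma}[heavy balls]
  \label{theoBall}
  There is a constant $A$ such that, for all $P$ and $t\ge 2$,
  \begin{align*}
    2^{-R(t)}\le Z(t)\le t^A\,2^{-R(t/9)}.
  \end{align*}
\end{lemma}
\begin{IEEEproof}
  The left inequality is obvious. For the right one we may take $t$ to
  be an integer, since $Z$ is nonincreasing and $R$ is $1$-Lipschitz.

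  Fix integers $1\le j\le t+1$ and $k\ge 1$, and put
  $\epsilon:=\sqrt{j/t}$. Enumerate the finite sets $G\subset\QQ$ that
  have $\m(G)>2^{-k}$ and $h$-diameter below $2\epsilon$. Keep a set if
  it is disjoint from all sets kept earlier. Fewer than $2^k$ sets are
  kept. So the first element of each kept set has complexity at most
  $k+O(\log(t+k))$.

  Consider the ball $G_j:=\{Q\in\QQ:h(P,Q)<\epsilon\}$ and choose
  $k:=\lfloor-\log\m(G_j)\rfloor+1$. Some finite subset of $G_j$ is
  enumerated, and it meets a kept set. The first element of that kept
  set lies within $3\epsilon$ of $P$. Therefore
  \begin{align*}
    R(t/9)\le k+j+O(\log(t+k)).
  \end{align*}
  The last term can be replaced by $O(\log t)$, because for $k>t$ we
  have $R(t/9)\le k+O(1)$ anyway. Hence
  $\m(G_j)\le 2^{1-k}\le t^{O(1)}2^{j-R(t/9)}$. Grouping the $Q$
  according to $j-1\le th^2(P,Q)<j$ gives
  $Z(t)\le\sum_{j=1}^{t+1}2^{1-j}\m(G_j)$, which completes the proof.
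\end{IEEEproof}

The second lemma is a routine comparison of log-likelihood with
Hellinger distance. Regularity enters our proofs only through it.

\begin{lemma}[smoothing]
  \label{theoSmooth}
  For regular $P$ there is an integer $C\ge 1$ with the following
  property. For each nonrandom sequence $U_n\in\QQ$ there are nonrandom
  $\tilde U_n\in\QQ$ such that $K(\tilde U_n)\le K(U_n)+O(\log n)$ and
  ultimately
  \begin{align*}
    \log\frac{P(x^n)}{\tilde U_n(x^n)}
    \le CL_n\bigl(n\,h^2(P,U_n)+\log n\bigr).
  \end{align*}
\end{lemma}
\begin{IEEEproof}
  We drop the index of $U_n$. For bounded $P$, let $\tilde U$ be the
  normalization of $\max\{U,\mu_n/B\}$. Taking the maximum moves
  $\sqrt U$ pointwise towards $\sqrt P$. Normalizing projects the result
  onto the unit ball of $L^2$, which contains $\sqrt P$. Thus
  $h(P,\tilde U)\le h(P,U)$, and also $\tilde U\ge\mu_n/(2B)$. For other
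  regular $P$, let $\tilde U:=(1-1/n)U+\mu_n/n$, so that
  $h^2(U,\tilde U)\le 1/n$.

  In both cases the bound on $K(\tilde U)$ holds, and
  \begin{align*}
    \tilde h^2:=h^2(P,\tilde U)\le 2h^2(P,U)+2/n.
  \end{align*}
  Moreover, there is $\beta$ with $1\le\beta=O(L_n)$ such that the set
  $E_n:=\{x:P(x)\le e^\beta\tilde U(x)\}$ has probability
  $1-O(n^{-3})$. Ultimately all of $x_1,\ldots,x_n$ lie in $E_n$.

  Put $v:=(\tilde U(x)/P(x))^{1/2}$. On $E_n$ we have
  \begin{align*}
    v^{-2/\beta}\le 1+(2/\beta)(1-v)+48(1-v)^2 .
  \end{align*}
  For $v\ge\frac12$ this is Taylor's formula, the second derivative
  being at most $96$. For $v<\frac12$ the left side is at most $e$.
  The right side is positive for all $v$. Since $\E(1-v)=\tilde h^2$
  and $\E(1-v)^2\le 2\tilde h^2$, we obtain
  $\E v^{-2/\beta}\mathbf{1}_{E_n}\le 1+98\tilde h^2$. Applying
  (\ref{Markov}) to the product of $n$ such factors, we get ultimately
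  \begin{align*}
    \ln\frac{P(x^n)}{\tilde U(x^n)}
    \le\beta\bigl(98n\tilde h^2+2\ln n\bigr).
  \end{align*}
\end{IEEEproof}

Below, $C$ always denotes the constant from this lemma.

\begin{theorem}[information in a sample]
  \label{theoInfo}
  For every distribution $P$ on $\NN$, ultimately
  \begin{align}
    \label{InfoLower}
    I(P:x^n)\ge R(n/9)-O(\log n).
  \end{align}
  If $P$ is regular, then ultimately
  \begin{align}
    \label{InfoUpper}
    I(P:x^n)\le R(CL_n n)+O(L_n\log n).
  \end{align}
  The same bounds hold for $\ell_n$.
\end{theorem}
\begin{IEEEproof}
  By (\ref{LuckInfo}) it suffices to treat $\ell_n$. The iid sources
  with laws in $\QQ$ form a computable model whose closure contains $P$.
  For each $Q$,
  \begin{align}
    \label{Affinity}
    \E\sqrt{\frac{Q(x^n)}{P(x^n)}}
    =\bigl(1-h^2(P,Q)\bigr)^n\le 2^{-nh^2(P,Q)}.
  \end{align}
  By the Markov inequality, the mass $S_n$ of Theorem \ref{theoFit}
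  therefore satisfies $\E S_n\le 2Z(n)$. Combining (\ref{Markov}), Lemma
  \ref{theoBall} and Theorem \ref{theoFit}, we get ultimately
  \begin{align*}
    \ell_n+2\log(|\ell_n|+3)\ge R(n/9)-O(\log n).
  \end{align*}
  For large $n$ this excludes $\ell_n<-n$. It gives (\ref{InfoLower})
  when $|\ell_n|\le n$. When $\ell_n>n$, the bound follows from
  $R(s)\le s+O(1)$.

  For (\ref{InfoUpper}), apply Lemma \ref{theoSmooth} to $U_n:=Q_s$ with
  $s:=CL_nn$. By (\ref{BayesEasy}),
  $K(x^n)\le K(\tilde U_n)-\log\tilde U_n(x^n)+O(\log n)$. So ultimately
  $\ell_n\le K(Q_s)+s\,r(s)+O(L_n\log n)$, and
  $K(Q_s)+s\,r(s)=R(s)$.
\end{IEEEproof}

Inequality (\ref{InfoLower}) bounds from below the Shannon redundancy of
every computable code on every iid source. For bounded $P$ with
$R(n)/\log n\to\infty$, concavity gives $I(P:x^n)\asymp R(n)$. If in
addition $R(2s)/R(s)\to 1$, then $I(P:x^n)/R(n)\to 1$. For faster growth
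a constant factor is left undetermined, but the next theorem shows that
it does not depend on the sample.

\begin{theorem}[strong law]
  \label{theoLaw}
  Let $\mu/B\le P\le B\mu$ for a computable distribution $\mu$ on $\NN$
  and an integer $B$. If $\E\ell_n/\log^2 n\to\infty$, then
  $I(P:x^n)/\E\ell_n\to 1$ almost surely.
\end{theorem}
\begin{IEEEproof}
  Take the model of iid sources with laws proportional to $g\mu$, where
  $g$ has rational values in $[1/B,B]$ and equals $1$ off a finite set.
  Its closure contains $P$. Put $Y_n:=\log(P(x^n)/\bm{\xi}(x^n))$ and
  $J_n:=\E Y_n$. By (\ref{BayesTail}) and (\ref{BayesEasy}),
  $Y_n-\ell_n=O(\log n)$ both ultimately and in the mean. So we have to
  show that $Y_n/J_n\to 1$.

  The increment $\Delta_n:=Y_n-Y_{n-1}$ is the log-ratio of $P(x_n)$ to
  $\bm{\xi}(x_n|x^{n-1})$. Thus $|\Delta_n|\le 3\log B$ and
  $\E 2^{-\Delta_n}=1$. On a bounded interval,
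  $y^2=O(2^{-y}-1+y\ln 2)$. Hence $J_n$ is nondecreasing and
  $\E\Delta_n^2=O(J_n-J_{n-1})$. The Efron-Stein inequality
  \cite{BoucheronLugosiMassart13} states that
  $\operatorname{Var}Y\le\sum_i\E(Y-Y^{(i)})^2$ for any $Y^{(i)}$ not
  depending on $x_i$. Since $\bm{\xi}$ is exchangeable, deleting $x_i$
  gives
  \begin{align}
    \label{Variance}
    \operatorname{Var}Y_n\le n\E\Delta_n^2=O\bigl(n(J_n-J_{n-1})\bigr).
  \end{align}

  For $k,l\le n$, apply (\ref{Submod}) to consecutive blocks of lengths
  $n-k$, $k$ and $l$. This yields
  $J_{n+l}-J_n\le J_{k+l}-J_k+O(\log n)$. Averaging over
  $k=0,l,\ldots,(\lfloor n/l\rfloor-1)l$, we obtain
  \begin{align*}
    J_{n+l}-J_n\le J_n/\lfloor n/l\rfloor+O(\log n).
  \end{align*}
  Fix $0<\delta<\frac14$ and put $N_j:=\lceil(1+\delta)^j\rceil$. Then
  $J_{N_{j+1}}\le(1+3\delta)J_{N_j}$ for large $j$. Let $n_j$ minimize
  $J_n-J_{n-1}$ over $N_j<n\le N_{j+1}$. By (\ref{Variance}),
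  $\operatorname{Var}Y_{n_j}=O(J_{n_j})$. As $J_{n_j}\ge j^2$ for large
  $j$, the Chebyshev inequality and the Borel-Cantelli lemma give
  $Y_{n_j}/J_{n_j}\to 1$ almost surely.

  Finally, $\E 2^{Y_k-Y_n}=1$ for $k\le n$. By (\ref{Markov}),
  ultimately $Y_k\le Y_n+3\log n$ for all $1\le k\le n$. So for
  $n_j\le n\le n_{j+1}$, the value $Y_n$ lies between $Y_{n_j}$ and
  $Y_{n_{j+1}}$ up to $O(\log n)$. All limit points of $Y_n/J_n$ are
  thus within a factor $(1+3\delta)^2$ of $1$. Let $\delta\to 0$.
\end{IEEEproof}

\begin{example}[prescribed growth]
  \label{exGrowth}
  We use a noisy variant of a process from \cite{Debowski11}. Let $\nu$
  be a computable distribution on $\NN$ and let $\bm{z}$ be a binary
  sequence. On pairs $(i,b)\in\NN\times\{0,1\}$ put
  $P(i,b):=\frac34\nu(i)$ if $b=z_i$, and $P(i,b):=\frac14\nu(i)$
  otherwise. Every such $P$ is bounded.

  Let $S$ be a finite set computed from the integer $s$. We can
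  describe the bits $z_i$ for $i\in S$, set the others to zero, and
  round the resulting law within squared distance $1/s$. This shows that
  \begin{align}
    \label{ExUpper}
    R(s)\le|S|+2s\,\nu(\NN\setminus S)+O(\log s).
  \end{align}
  For a fixed $Q$, the quantity $h^2(P,Q)$ is a sum of nonnegative terms,
  the $i$-th of which depends only on $z_i$. The two possible vectors
  $\sqrt{P(i,\cdot)}$ are at squared distance $(2-\sqrt3)\nu(i)$. So for
  at least one value of $z_i$ that term is at least $\nu(i)/32$. We
  average $Z(s)$ over fair coin tosses $\bm{z}$ and use (\ref{Markov}).
  For almost every $\bm{z}$ and all large $s$,
  \begin{align}
    \label{ExLower}
    R(s)\ge\sum_i\log\frac{2}{1+2^{-s\nu(i)/32}}-2\log s.
  \end{align}
  Choose $S$ between $\{i:\nu(i)\ge 2/s\}$ and $\{i:\nu(i)\ge 1/s\}$.
  Then both bounds are, up to $O(\log s)$, of the order of
  $F(s):=\sum_i\min\{1,s\nu(i)\}$.

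  Now let $f$ be computable, increasing and concave, with $f(s)/s\to 0$
  and $f(s)/\log s\to\infty$. For $j\ge 0$ put
  \begin{align*}
    a_j:=2^{-j}\bigl(f(2^{j+1})-f(2^j)\bigr),\quad
    w_j:=(a_j-a_{j+1})/a_0 .
  \end{align*}
  The $w_j$ are nonnegative and sum to $1$. Compute integers $d_j$ with
  $2^jw_j<d_j<2^jw_j+2$, and let $\nu$ spread the mass $w_j$ evenly over
  a block of $d_j$ indices. Summation by parts gives
  \begin{align*}
    F(2^k)&=\textstyle\sum_j w_j2^{\min\{j,k\}}+O(k)
    \\
    &=\bigl(f(2^{k+1})-f(2)\bigr)/(2a_0)+O(k).
  \end{align*}
  By Theorem \ref{theoInfo}, for almost every $\bm{z}$, ultimately
  \begin{align*}
    I(P:x^n)\asymp f(n).
  \end{align*}
  This proves the conjecture of \cite{Debowski09} for these $f$. For
  computable $\bm{z}$ the same family has $I(P:x^n)=O(\log n)$.
\end{example}

\section{The least error is the slope}
\label{secSlope}

In this section the setting may be discrete or continuous.

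\begin{definition}[MDL estimator]
  The estimate $\hat Q(x^n)$ is an element of $\QQ$ that minimizes
  \begin{align}
    \label{MDL}
    2K(Q)+\lceil-\log Q(x^n)\rceil .
  \end{align}
  Among the minimizers we take the one whose shortest program appears
  first in a fixed enumeration of the halting programs.
\end{definition}

Almost surely $\sum_Q\m(Q)Q(x^n)<\infty$. So the integers (\ref{MDL})
are bounded below and the minimum is attained.

\begin{theorem}[learning curve]
  \label{theoSlope}
  For every regular $P$, the following statements hold ultimately.
  \begin{enumerate}
  \item Uniformly for all $Q\in\QQ$,
    \begin{align}
      \label{SlopeLower}
      h^2(P,Q)\ge\frac{r(2CL_nn)}{18}-\frac{K(Q|x^n)+O(\log n)}{n}.
    \end{align}
  \item The estimate $\hat Q=\hat Q(x^n)$ has $K(\hat Q|x^n)=O(\log n)$
    and
    \begin{align}
      \label{SlopeUpper}
      h^2(P,\hat Q)\le CL_n\,r(n/18)+O\Bigl(\frac{L_n\log n}{n}\Bigr).
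    \end{align}
  \end{enumerate}
\end{theorem}

The idea of the first part is to run the estimator on data simulated
from a cheap approximation of $P$. If the estimator were too accurate
at $P$, the simulation would produce a better approximation more cheaply
than (\ref{Cost}) permits.

\begin{IEEEproof}
  1) Put $s:=CL_nn$ and apply Lemma \ref{theoSmooth} to $U_n:=Q_s$.
  The function
  \begin{align*}
    w(Q|U,n):=\int\m(Q|x^n)\,U(x^n)\,dx^n,\quad U\in\QQ,
  \end{align*}
  is enumerable, since a halting computation reads only finitely many
  digits of the data. Its sum over $Q$ is at most $1$. So by
  (\ref{Coding}),
  \begin{align*}
    w(Q|\tilde U_n,n)\le n^{O(1)}\,2^{K(Q_s)}\,\m(Q).
  \end{align*}
  Define $W_n:=\sum_Q\m(Q|x^n)\,2^{-18s\,h^2(P,Q)}$. With Lemma
  \ref{theoBall} we obtain
  \begin{align*}
    \E\Bigl[W_n\frac{\tilde U_n(x^n)}{P(x^n)}\Bigr]
    &\le n^{O(1)}\,2^{K(Q_s)}Z(18s)
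    \\
    &\le n^{O(1)}\,2^{K(Q_s)-R(2s)}.
  \end{align*}
  By (\ref{Markov}) and Lemma \ref{theoSmooth}, ultimately
  \begin{align*}
    \log W_n&\le K(Q_s)+s\,r(s)-R(2s)+O(L_n\log n)
    \\
    &=R(s)-R(2s)+O(L_n\log n)
    \\
    &\le -s\,r(2s)+O(L_n\log n),
  \end{align*}
  where the last step is concavity. Each term of $W_n$ obeys the same
  bound. Thus for all $Q$,
  \begin{align*}
    K(Q|x^n)+18s\,h^2(P,Q)\ge s\,r(2s)-O(L_n\log n).
  \end{align*}
  Dividing by $18s$ gives (\ref{SlopeLower}).

  2) By (\ref{Affinity}), the variable
  \begin{align*}
    \sum_Q\m(Q)\sqrt{\frac{Q(x^n)}{P(x^n)}}\;2^{nh^2(P,Q)/2}
  \end{align*}
  has expectation at most $Z(n/2)$. Now put $s:=n/18$. By
  (\ref{Markov}) and Lemma \ref{theoBall}, ultimately all $Q$ satisfy
  \begin{multline}
    \label{Local}
    2K(Q)+\log\frac{P(x^n)}{Q(x^n)}
    \\
    \ge n\,h^2(P,Q)+2R(s)-O(\log n).
  \end{multline}
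  Apply Lemma \ref{theoSmooth} to $U_n:=Q_s$ and recall that
  $K(Q_s)\le R(s)$. At $Q=\tilde U_n$, the left side of (\ref{Local}) is
  ultimately at most
  \begin{align*}
    2R(s)+CL_n n\,r(s)+O(L_n\log n).
  \end{align*}
  At $Q=\hat Q$ it exceeds its value at $\tilde U_n$ by at most $1$. The
  terms $2R(s)$ cancel, and (\ref{SlopeUpper}) follows.

  It remains to bound $K(\hat Q|x^n)$. Given $x^n$ and the minimum $v$
  of (\ref{MDL}), we find $\hat Q$ by enumerating the halting programs.
  Apply Lemma \ref{theoSmooth} to a constant sequence $U_n$, so that
  $K(\tilde U_n)=O(\log n)$, and put
  $v_0:=\lceil-\log\tilde U_n(x^n)\rceil$. Then $v\le v_0+O(\log n)$.
  By (\ref{Local}) and the lemma, ultimately
  \begin{align*}
    v\ge-\log P(x^n)-O(\log n)\ge v_0-O(n\log n).
  \end{align*}
  Hence both $v_0$ and $v-v_0$ have complexity $O(\log n)$ given $x^n$.
\end{IEEEproof}

The familiar nonparametric rates now become properties of single
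distributions. Let
$K_\epsilon(P):=\min\{K(Q):h(P,Q)\le\epsilon\}$.

\begin{corollary}
  Let $P$ be bounded, with $K_\epsilon(P)\asymp\epsilon^{-1/\alpha}$ as
  $\epsilon\to 0$ for some $\alpha>0$. Then ultimately
  \begin{align*}
    h^2(P,\hat Q(x^n))\asymp n^{-2\alpha/(2\alpha+1)}.
  \end{align*}
  The squared error of every computable estimator with values in $\QQ$
  is ultimately at least of this order. In the discrete setting, also
  $I(P:x^n)\asymp n^{1/(2\alpha+1)}$.
\end{corollary}
\begin{IEEEproof}
  We have
  $R(s)=\inf_\epsilon[K_\epsilon(P)+s\epsilon^2]\asymp s^{1/(2\alpha+1)}$.
  By concavity,
  \begin{align*}
    \bigl(R(\lambda s)-R(s)\bigr)/(\lambda s)\le r(s)\le R(s)/s
  \end{align*}
  for $\lambda>1$. A large fixed $\lambda$ gives $r(s)\asymp R(s)/s$.
  Apply Theorems \ref{theoSlope} and \ref{theoInfo}.
\end{IEEEproof}

The next corollary does not mention computability in its conclusion. It
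says that any method of estimation can be imitated by a suitable choice
of description lengths.

\begin{corollary}[MDL is complete]
  Let $T$ be any estimator with values in $\QQ$, computable or not. In
  the continuous setting, assume that for each $n$ it reads a bounded
  number of digits. There is a prefix code on $\QQ$ with the following
  property. Let $\hat Q_T$ minimize (\ref{MDL}) with the lengths of this
  code in place of $K$. Then for every bounded $P$, ultimately
  \begin{align*}
    h^2\bigl(P,\hat Q_T(x^{36Cn})\bigr)
    \le 18C\,h^2\bigl(P,T(x^n)\bigr)+O\Bigl(\frac{\log n}{n}\Bigr).
  \end{align*}
\end{corollary}
\begin{IEEEproof}
  All our proofs remain valid for a computer with a fixed oracle, and
  bounded sources stay bounded with the same $C$. Take the table of $T$
  as the oracle and the shortest programs as the code. Then $T(x^n)$ has
  complexity $O(1)$ given $x^n$. Compare (\ref{SlopeLower}) at $n$ with
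  (\ref{SlopeUpper}) at $36Cn$. Both involve $r(2Cn)$.
\end{IEEEproof}

\begin{example}[slope versus resolvability]
  With $K$ as the description length, the index of resolvability is at
  least $R(n)/n$, because relative entropy exceeds $h^2$. The true error
  can be far smaller. Define
  \begin{align*}
    w_1:=1,\quad d_j:=2^{1/w_j},\quad t_j:=d_j/w_j^3,\quad
    w_{j+1}:=1/t_j .
  \end{align*}
  In Example \ref{exGrowth}, let $\nu$ spread a mass proportional to
  $w_j$ evenly over a block of $d_j$ indices. Let $S$ be the union of
  the first $j$ blocks. Then $t_j\nu(i)\ge\frac12\log^2 d_j$ on $S$,
  while $\nu(\NN\setminus S)\le 2/t_j$ and $d_j\le|S|\le 2d_j$. By
  (\ref{ExUpper}) and (\ref{ExLower}), for almost every $\bm{z}$, both
  $R(t_j)$ and $R(2t_j)$ equal $|S|+O(\log t_j)$. Concavity gives
  $r(2t_j)=O(t_j^{-1}\log t_j)$. So along $n=36t_j$ the squared error of
  MDL is $O(n^{-1}\log n)$, whereas $R(n)/n$ is at least of order
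  $1/\log^3 n$.
\end{example}

\section{Conclusion}
\label{secConclusion}

One concave function attached to a bounded source determines the order
of both its unavoidable redundancy and its learning curve. Its value
gives the first and its slope gives the second. In particular, faster
rates at special distributions are explained by how cheaply these
distributions can be approximated.

Our results have three limitations. The logarithmic terms make Theorems
\ref{theoInfo} and \ref{theoSlope} uninformative in finite dimension,
where \cite{Vovk09,Debowski09b} are sharper. For regular sources that
are not bounded, the two sides differ by factors of $\log n$. Finally,
the estimator $\hat Q$ belongs to the class covered by the lower bound,
but it uses $O(\log n)$ bits of advice that depend on the data.

\begin{question}
  For which $P$ is the error $r(n)$ attained by an estimator that is
  computable without advice?
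\end{question}

Theorems \ref{theoBayes} and \ref{theoFit} hold for dependent data as
well. It would be interesting to find a counterpart of $R$ for
stationary processes, and to find the exact constant in the growth of
$\E\ell_n$ in Theorem \ref{theoLaw}.

\begin{thebibliography}{99}

\bibitem{Debowski09}
{\L}.~D\k{e}bowski, ``The redundancy of a computable code on a
noncomputable distribution,'' 2009, arXiv:0901.2321.

\bibitem{VovkVyugin93}
V.~G. Vovk and V.~V. V'yugin, ``On the empirical validity of the
Bayesian method,'' \emph{J.\ Roy.\ Statist.\ Soc.\ B}, vol.~55,
pp. 253--266, 1993.

\bibitem{Debowski09b}
{\L}.~D\k{e}bowski, ``Computable Bayesian compression for uniformly
discretizable statistical models,'' in \emph{Algorithmic Learning
Theory (ALT 2009)}. Springer, 2009.

\bibitem{LeCam73}
L.~Le~Cam, ``Convergence of estimates under dimensionality
restrictions,'' \emph{Ann.\ Statist.}, vol.~1, pp. 38--53, 1973.

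\bibitem{Birge83}
L.~Birg\'e, ``Approximation dans les espaces m\'etriques et th\'eorie de
l'estimation,'' \emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, vol.~65,
pp. 181--237, 1983.

\bibitem{YangBarron99}
Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax
rates of convergence,'' \emph{Ann.\ Statist.}, vol.~27, pp. 1564--1599,
1999.

\bibitem{HausslerOpper97}
D.~Haussler and M.~Opper, ``Mutual information, metric entropy and
cumulative relative entropy risk,'' \emph{Ann.\ Statist.}, vol.~25,
pp. 2451--2492, 1997.

\bibitem{Rissanen84}
J.~Rissanen, ``Universal coding, information, prediction, and
estimation,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~30,
pp. 629--636, 1984.

\bibitem{MerhavFeder95}
N.~Merhav and M.~Feder, ``A strong version of the redundancy-capacity
theorem of universal coding,'' \emph{IEEE Trans.\ Inform.\ Theory},
vol.~41, pp. 714--722, 1995.

\bibitem{BarronHengartner98}
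A.~Barron and N.~Hengartner, ``Information theory and
superefficiency,'' \emph{Ann.\ Statist.}, vol.~26, pp. 1800--1825, 1998.

\bibitem{BrownLowZhao97}
L.~D. Brown, M.~G. Low, and L.~H. Zhao, ``Superefficiency in
nonparametric function estimation,'' \emph{Ann.\ Statist.}, vol.~25,
pp. 2607--2625, 1997.

\bibitem{BarronCover91}
A.~R. Barron and T.~M. Cover, ``Minimum complexity density
estimation,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~37,
pp. 1034--1054, 1991.

\bibitem{Vovk09}
V.~Vovk, ``Superefficiency from the vantage point of computability,''
\emph{Statist.\ Sci.}, vol.~24, pp. 73--86, 2009.

\bibitem{Hutter07}
M.~Hutter, ``On universal prediction and Bayesian confirmation,''
\emph{Theoret.\ Comput.\ Sci.}, vol. 384, pp. 33--48, 2007.

\bibitem{Ryabko18}
D.~Ryabko, ``Finite-time optimality of Bayesian predictors,'' 2018,
arXiv:1812.08292.

\bibitem{VereshchaginVitanyi04}
N.~K. Vereshchagin and P.~M.~B. Vit\'anyi, ``Kolmogorov's structure
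functions and model selection,'' \emph{IEEE Trans.\ Inform.\ Theory},
vol.~50, pp. 3265--3290, 2004.

\bibitem{VereshchaginVitanyi10}
N.~K. Vereshchagin and P.~M.~B. Vit\'anyi, ``Rate distortion and
denoising of individual data using Kolmogorov complexity,'' \emph{IEEE
Trans.\ Inform.\ Theory}, vol.~56, pp. 3438--3454, 2010.

\bibitem{Zhang06}
T.~Zhang, ``From $\epsilon$-entropy to KL-entropy: Analysis of minimum
information complexity density estimation,'' \emph{Ann.\ Statist.},
vol.~34, pp. 2180--2210, 2006.

\bibitem{LiVitanyi}
M.~Li and P.~M.~B. Vit\'anyi, \emph{An Introduction to Kolmogorov
Complexity and Its Applications}, 4th~ed. Springer, 2019.

\bibitem{SUV17}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin, \emph{Kolmogorov
Complexity and Algorithmic Randomness}. American Mathematical Society,
2017.

\bibitem{LattimoreHutterGavane11}
T.~Lattimore, M.~Hutter, and V.~Gavane, ``Universal prediction of
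selected bits,'' 2011, arXiv:1107.5531.

\bibitem{BoucheronLugosiMassart13}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{Debowski11}
{\L}.~D\k{e}bowski, ``On the vocabulary of grammar-based codes and the
logical consistency of texts,'' \emph{IEEE Trans.\ Inform.\ Theory},
vol.~57, pp. 4589--4599, 2011.

\end{thebibliography}

\end{document}
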